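# Online Outlier-Robust PCA with Noisy Inliers: The Optimal Spectral Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In online outlier-robust principal component analysis (ORPCA), each arriving point must be embedded or marked as an outlier at once. The known worst-case guarantees are in the Frobenius norm, and they say little when the inliers carry dense noise. We determine the optimal error in the spectral norm. Suppose that all but $z$ of the points in $\mathbb R^d$ form a rank-$k$ matrix plus noise of spectral norm $\sigma$. Allow $\beta z$ marks, with $\beta\ge2$, and $O(r)$ output dimensions, where $r$ is at least $k$ times the logarithm of the signal-to-noise ratio. Then the optimal squared error is

$$\Theta\Big(\sigma^2\Big(1+\frac{\log_+(\min\{d,z\}/r)}{\log\beta}\Big)\Big).$$

The upper bound is attained by a deterministic polynomial-time algorithm. The lower bound holds for all randomized algorithms. The logarithm disappears if a point may be marked after it has been embedded. Our main tool is an irrevocable version of the spectral filter of robust statistics, built on a concavity property of the trace exponential.

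## 1. Introduction

Principal component analysis (PCA) separates a few strong directions from noise that is weak in every direction, however large its total energy. The spectral norm measures this separation. We ask how well it can be achieved when the data contain outliers, arrive in adversarial order, and must be processed on arrival.

**Robust PCA.** A standard batch tool is spectral filtering: find a direction of large variance, discard the points responsible, and repeat (Klivans et al., 2009; Xu et al., 2013; Diakonikolas et al., 2016). For inliers satisfying a resilience condition, Steinhardt et al. (2018) compute a rank-$15k$ approximation within a constant factor of the optimal rank-$k$ spectral error. Bhaskara & Kumar (2018) give bicriteria guarantees in the Frobenius norm. A spectral filter recognizes an outlier through its correlation with other points, so it keeps returning to points it has already examined.

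**Online PCA.** Boutsidis et al. (2015) introduced the model in which every point is embedded irrevocably. Bhaskara et al. (2019) and Braverman et al. (2020) obtained multiplicative Frobenius guarantees in this model. Karnin & Liberty (2015) proposed spectral error as the appropriate objective for noisy data. None of these works allows outliers.

**Online Robust PCA.** Feng et al. (2013) and Diakonikolas et al. (2023) study streams of random samples and evaluate the final estimate. The closest work is that of Zhu & Shen (2022), who introduced the worst-case model used here. Let $\xi$ bound the squared Frobenius error of the inliers $A_{\rm in}$, and put $L_F=\log(\|A_{\rm in}\|_F^2/\xi)$. Given $\xi$, their algorithm uses $O(kL_F)$ dimensions, marks $O(zL_F)$ points, and has squared Frobenius error $O(\xi L_F)$ on the unmarked inliers.

They ask what can be guaranteed under additive noise, and whether the logarithmic overheads, such as the one in the number of marks, can be reduced. Noise is a real obstacle for such bounds. Noise of spectral norm $\sigma$ can force $\xi\approx d\sigma^2$. The all-zero embedding then has error $O(\xi)$ unless the signal energy exceeds $d\sigma^2$, whereas batch PCA finds any direction whose energy is a large multiple of $\sigma^2$.

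### 1.1. Main results

Let $A\in\mathbb R^{d\times n}$ have columns $A_1,\dots,A_n$, and let $\|\cdot\|$ denote the spectral norm.

**Assumption 1.** The columns are revealed in arbitrary order. Before seeing $A_{i+1}$, the algorithm must either put $i$ in the marked set $M$ or output an embedding $Y_i$. Both decisions are final.

**Assumption 2.** Deleting at most $z\ge1$ columns leaves a matrix $A_{\rm in}$ with $\|A_{\rm in}-\mathrm{SVD}_k(A_{\rm in})\|\le\sigma$, where $\sigma>0$. The deleted columns are arbitrary.

Define

$$m=\min\{d,z\},\qquad L=\log\Big(1+\frac{\|A_{\rm in}\|^2}{\sigma^2}\Big),\qquad \Gamma(r,\beta)=1+\frac{\log_+(m/r)}{\log\beta}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\beta\ge2$, and let $r\ge kL$ be a positive integer. Given $(\sigma,z,r,\beta)$, a deterministic algorithm marks at most $\beta z$ points and builds a matrix $\Phi$ with at most $17r$ orthonormal columns such that*

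$$\|A_{M^c}-\Phi Y\|^2\le O\big(\sigma^2\,\Gamma(r,\beta)\big).$$

*Its memory and time per point are polynomial in $d$, $z$ and $\log\beta$, and independent of $n$. For $1<\beta<2$, it still marks at most $\beta z$ points, and the other bounds for $\beta=2$ hold up to factors polynomial in $1/(\beta-1)$.*

The error bound covers every unmarked point, including outliers that escape marking. Columns are only ever appended to $\Phi$, so each reconstruction is known on arrival.

The next theorem shows that no algorithm does better. This remains true if it is randomized, is charged only for inliers, and may choose any linear decoder in hindsight.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\beta\ge2$, $z\ge1$ and $1\le r<d$. For every randomized online algorithm with outputs in $\mathbb R^r$, there is a fixed input satisfying Assumption 2 with $k=1$ and $L\le\log(2+\log m)$, with inlier set $\mathcal I$, such that with probability at least $2/3$, either $|M|>\beta z$ or*

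$$\min_{\Phi\in\mathbb R^{d\times r}}\|A_{\mathcal I\setminus M}-\Phi Y_{\mathcal I\setminus M}\|^2\ge c\,\sigma^2\,\Gamma(r,\beta).$$

Multiplying $r$ by a constant changes $\Gamma$ by at most a constant factor, so the two bounds match. In particular, a constant approximation requires $r\beta^{O(1)}\ge m$. The loss comes entirely from having to mark on arrival.

**Theorem 3.** *Suppose that embeddings are still final, but an embedded point may be marked later. Let $r\ge kL$ be a positive integer and $\epsilon\in(0,1]$. A deterministic polynomial-time algorithm achieves either of the following on all unmarked points:*

1. *spectral error $7\sigma/\epsilon$, with $(1+\epsilon)^2z$ marks and dimension $4r/\epsilon$;*
2. *spectral error $(1+\epsilon)\sigma$, with $32z/\epsilon^2$ marks and dimension $32(r+k\log(2/\epsilon))/\epsilon^2$.*

*Table 1. Squared spectral error for noise of spectral norm $\sigma$. The first row requires resilient inliers. The second row is what the Frobenius guarantee implies when $\xi=d\sigma^2$. Our rows take $r=\lceil kL\rceil$.*

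| Work | Setting | Dimension | Marks | Squared error |
|---|---|---|---|---|
| Steinhardt et al. (2018) | batch | $15k$ | n/a | $O(\sigma^2)$ |
| Zhu & Shen (2022) | online | $O(kL_F)$ | $O(zL_F)$ | $O(d\sigma^2L_F)$ |
| Theorem 3 | late marks | $O(r)$ | $2z$ | $O(\sigma^2)$ |
| Theorems 1 and 2 | online | $O(r)$ | $2z$ | $\Theta(\sigma^2(1+\log_+(m/r)))$ |

### 1.2. Overview of main techniques

**1) Tracking the subspace with late marks.** Whenever the retained points have a large singular direction outside the current subspace, we credit that direction and charge the points that create it. A fully charged point is evicted, and a fully credited direction joins the subspace. Every unit of credit is paid for by the outliers or by a drop in a log-determinant potential. The potential follows the volume arguments of Bhaskara et al. (2019) and Cohen et al. (2020). To turn the subspaces into embeddings with no loss in error, we use the completion of Parrott (1978).

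**2) Irrevocable spectral filtering.** The residuals from the first step have small norm once $O(z)$ of them are removed in hindsight. We must make this selection online. For diagonal matrices, exponential prices are the classical solution to such problems (Awerbuch et al., 1993). Their analysis needs the final price to dominate all earlier ones, which fails here because the matrix exponential is not operator monotone. Eghbali et al. (2018) meet the same obstacle in online semidefinite allocation and work with operator monotone gradients.

We instead maximize a trace exponential over all fractional guesses of the inlier set. A logarithmic change of variables makes this function concave on the feasible guesses. The minimax theorem then supplies a safe decision for each new point. Exchanging minimum and maximum in this way is standard in online learning (Rakhlin et al., 2012), and Harvey & Olver (2014) use a different concavity property of matrix potentials for rounding. The new ingredients are Lemma 9 and the resulting filter.

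**3) Spending dimensions on the remaining error.** The filter shows that the accepted residuals have an exponentially decaying number of large eigenvalues. A second tracker therefore absorbs the top of their spectrum with $O(r)$ dimensions, which replaces $\log m$ by $\log(m/r)$.

**4) Tightness.** We adapt the nested-set adversary of online load balancing (Azar et al., 1995). A leverage-score argument extends the bound to arbitrary embeddings and linear decoders.

### 1.3. Notations

We write $X_W$ for the columns of $X$ indexed by $W$, and $X^+$ for the pseudoinverse. Singular values $s_i(X)$ and eigenvalues $\lambda_i(X)$ are in decreasing order, and $\preceq$ is the semidefinite order. Logarithms are natural and $\log_+=\max\{0,\log\}$. The symbol $\Pi$ denotes the orthogonal projection onto $V^\perp$ for the current subspace $V$. Running times count real operations, with symmetric eigendecomposition, $\exp$ and $\log$ as primitives.

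### 1.4. Roadmap

Section 2 gives the algorithms. Section 3 states their guarantees, proves the concavity lemma, and derives Theorems 1 and 3. Section 4 lists open questions. The appendices contain all remaining proofs.

## 2. Main Algorithms

### 2.1. Subspace tracking with late marks

The tracker maintains a growing subspace $V$, a set $W$ of retained points, a credit matrix $Z$ and a clock $T$. For each point it outputs a residual $R_i$, and the reconstruction of the point is $A_i-R_i$.

**Algorithm 1** (Tracker)

*Require:* $\Delta,\mu,p>0$ and $z\ge0$. Initially $V=\{0\}$, $W=\emptyset$, $Z=0$ and $T=0$. When $A_i$ arrives:

1. Add $i$ to $W$ with charge $c_i=0$.
2. While $s:=\|\Pi A_W\|>\Delta$, perform the following *round*.
   - (a) Choose unit vectors $u$ and $w$, with $w$ supported on $W$, such that $\Pi Aw=su$. Call $j\in W$ *heavy* if $z\|\Pi A_j\|^2>\mu^2$, and *light* otherwise.
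   - (b) Let $\omega$ be the largest number such that $Z+\omega uu^\top\preceq I$ and $c_j+\omega w_j^2\le p$ for every heavy $j$.
   - (c) Add $\omega$ to $T$, add $\omega uu^\top$ to $Z$, and add $\omega w_j^2$ to $c_j$ for every heavy $j$. Evict from $W$ every $j$ with $c_j=p$.
   - (d) While $Zv=v$ for some unit vector $v$, add $v$ to $V$ and subtract $vv^\top$ from $Z$.
3. If $i\notin W$, output $R_i=\Pi A_i$. Otherwise output

$$R_i=D(\Pi D\Pi)^+\Pi A_i,\qquad\text{where } D=\Delta^2I-\sum_{j\in W\setminus\{i\}}R_jR_j^\top .$$

At all times $0\preceq Z\preceq I$ and the range of $Z$ lies in $V^\perp$. Each round evicts a point or adds a direction, so the loop terminates.

### 2.2. Irrevocable spectral filtering

The filter receives positive semidefinite $d\times d$ matrices and accepts or rejects each on arrival. Its parameters are $z\ge1$, $b>1$ and $\delta\in(0,1]$. Put $\bar m=\min\{d,z\}$ if the inputs are known to have rank at most one, and $\bar m=d$ otherwise. Define

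$$\gamma=1-\frac1b,\qquad h(x)=-\log(1-\gamma x^2),\qquad \tau=\frac{5b\bar m}{\delta z}.$$

The filter stores some of its inputs, denoted $B_1,B_2,\dots$, and assigns them permanent weights $a_1,a_2,\ldots\in[0,1]$. Let

$$K_t=\Big\{q\in[0,1]^t:\ \sum_{j\le t}q_jB_j\preceq I\Big\}$$

be the set of feasible guesses. With $a_1,\dots,a_{t-1}$ fixed, let

$$F_t(a_t,q)=\operatorname{tr}\exp\Big(\sum_{j\le t}\big(h(a_j)-h(q_j)\big)B_j\Big)+\tau\sum_{j\le t}(q_j-a_j).$$

The first term penalizes accepting more variance than the guess $q$ does. The second penalizes rejecting more inputs than $q$ does.

**Algorithm 2** (Filter)

When a matrix $B$ arrives:

1. If $\|B\|>1$, reject it. If $\|B\|\le1/z$, accept it. In these cases it is not stored.
2. Otherwise store it as the next matrix $B_t$. Choose $a_t\in[0,1]$ minimizing $\max_{q\in K_t}F_t(a_t,q)$ up to additive error $1/(2t^2)$. Accept $B_t$ if $a_t\ge\gamma$, and reject it otherwise.

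### 2.3. The combined algorithm

For $\beta>1$, set

$$\delta=\frac{\min\{1,\beta-1\}}6,\qquad b=\frac{\beta}{(1+\delta)^3},\qquad \Delta=\frac{7\sigma}{\delta},$$

$$\theta_j=\frac{50\Delta^2}{\delta^2\log\beta}\Big(\log\frac{40\beta^2}{\delta}+\log_+\frac mj\Big).$$

**Algorithm 3** (Online ORPCA with optimal spectral error)

When $A_i$ arrives:

1. Pass $A_i$ to a tracker with parameters $(\Delta,\ \mu=\sigma,\ p=r/(\delta z),\ z)$, and obtain $R_i$.
2. Pass $R_iR_i^\top/\Delta^2$ to a filter with parameters $((1+\delta)^2z,\ b,\ \delta)$. If it rejects, mark $i$ and go to the next point.
3. Pass $R_i$ to a second tracker with parameters $(4\sqrt{\theta_r},\ \mu=\sqrt{\theta_r},\ p=1,\ z=0)$, and obtain $R_i'$.
4. Append columns to $\Phi$ until it is an orthonormal basis of the sum of the two trackers' subspaces. Output $Y_i=\Phi^\top(A_i-R_i')$, padded with zeros.

### 2.4. Removing the dependence on σ

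Suppose only a lower estimate $0<\sigma_0\le\sigma$ is known. Run Algorithm 3 with this estimate. Whenever the first tracker's clock exceeds $(1+\delta)^2r/\delta$, double the estimate and restart from the current point, keeping $\Phi$. Appendix D shows that the error bound is preserved, while the dimension and the number of marks grow by a factor of at most $1+\lceil\log_2(\sigma/\sigma_0)\rceil$.

## 3. Performance Guarantee

### 3.1. Subspace tracking

**Theorem 4.** *On every input, after each arrival, Algorithm 1 satisfies $\|R_W\|\le\Delta$ and $A_i-R_i\in V$ for all points seen so far. Moreover, $\dim V\le T$ and at most $T/p$ points have been evicted.*

*Suppose also that $A=S+N$ outside a set of at most $z$ outlier columns, that $S$ and $N$ vanish on those columns, and that $\|N\|\le\sigma$. If $\rho:=\sqrt{\sigma^2+2\mu^2}/\Delta<1$, then*

$$T\le\frac{\Lambda+pz}{(1-\rho)^2},\qquad\text{where }\Lambda=\log\det(I+SS^\top/\mu^2).$$

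The proof uses three lemmas, proved in Appendix B. Put

$$G=\Pi SS^\top\Pi/\mu^2,\qquad Q=I-(I+G)^{-1}.$$

The matrix $Q$ is a soft projection onto the part of the signal that $V$ has not yet captured.

**Lemma 5.** *After each arrival, $A_i-R_i\in V$ and $\|R_W\|\le\Delta$.*

**Lemma 6.** *In every round, $u^\top Qu+\alpha^2\ge(1-\rho)^2$, where $\alpha^2$ is the sum of $w_j^2$ over the heavy outliers.*

**Lemma 7.** *The sum of $\omega\,u^\top Qu$ over all rounds is at most $\Lambda$.*

*Proof of Theorem 4.* Lemma 5 gives the first claims. The updates preserve $\operatorname{tr}Z+\dim V=T$, so $\dim V\le T$. The total charge is at most $T$, and each evicted point carries charge $p$. Finally, the outliers receive total charge $\sum\omega\alpha^2\le pz$. Multiply Lemma 6 by $\omega$, sum over rounds, and apply Lemma 7. ∎

Under Assumption 2 we take $S=\mathrm{SVD}_k(A_{\rm in})$ and $N=A_{\rm in}-S$, padded with zero columns. Then $\Lambda\le k\log(1+\|A_{\rm in}\|^2/\mu^2)$.

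*Proof of Theorem 3.* Mark the evicted points, and output the coordinates of $A_i-R_i$ in a growing orthonormal basis of $V$. We use the inequality $(1-\epsilon/4)^2(1+\epsilon)\ge1$, valid for $\epsilon\in(0,1]$.

For the first claim, take $\mu=\sigma$, $\Delta=7\sigma/\epsilon$ and $p=r/(\epsilon z)$. Then $\rho\le\epsilon/4$ and $\Lambda\le r$, so

$$T\le(1+\epsilon)^2r/\epsilon,\qquad T/p\le(1+\epsilon)^2z.\tag{1}$$

For the second, take $\mu^2=\epsilon\sigma^2/2$, $\Delta=(1+\epsilon)\sigma$ and $p=r'/z$, where $r'=r+k\log(2/\epsilon)$. Then $\Lambda\le r'$ and $1-\rho=1-(1+\epsilon)^{-1/2}\ge\epsilon/4$. Hence $T\le32r'/\epsilon^2$ and $T/p\le32z/\epsilon^2$. ∎

The tracker also locates the signal subspace. Suppose that $s_k(S_W)\ge\kappa>0$ whenever $W$ omits at most $4z$ columns. With the first parameter choice and $\epsilon=1$, we have $\|\Pi S_W\|\le\|\Pi A_W\|+\|N\|\le8\sigma$. So every unit vector in the column space of $S$ lies within $8\sigma/\kappa$ of $V$.

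### 3.2. Spectral filtering

**Theorem 8.** *Suppose that, after deleting at most $z$ of its inputs, the remaining inputs of Algorithm 2 sum to at most $I$. Then it rejects at most $(1+\delta)bz$ inputs, and the sum $\Sigma$ of the accepted inputs satisfies, for every $i$,*

$$\lambda_i(\Sigma)\le2+\frac{3\big(\log(20b^2/\delta)+\log_+(\bar m/i)\big)}{\gamma^2\log b}.$$

The trace exponential is a convex function of its exponent. The following lemma shows that on the feasible guesses, the curvature of $h$ outweighs this convexity.

**Lemma 9.** *For every symmetric matrix $H_0$, the function $q\mapsto\operatorname{tr}\exp\big(H_0-\sum_{j\le t}h(q_j)B_j\big)$ is concave on $K_t$.*

*Proof.* For $x\in[0,1]$,

$$h'(x)=\frac{2\gamma x}{1-\gamma x^2},\qquad h''(x)=\frac{2\gamma(1+\gamma x^2)}{(1-\gamma x^2)^2},\qquad \frac{h'(x)^2}{h''(x)}=\frac{2\gamma x^2}{1+\gamma x^2}\le x.\tag{2}$$

The last step uses $1+\gamma x^2\ge2\sqrt\gamma\,x$.

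Fix $q\in K_t$ and a direction $v\in\mathbb R^t$. Along this direction, the exponent $H$ has derivatives

$$\dot H=-\sum_jh'(q_j)v_jB_j,\qquad \ddot H=-\sum_jh''(q_j)v_j^2B_j.$$

Let $x$ be a unit vector and $y$ any vector. Since $|x^\top B_jy|^2\le(x^\top B_jx)(y^\top B_jy)$, the Cauchy–Schwarz inequality gives

$$|x^\top\dot Hy|^2\le\Big(\sum_j\frac{h'(q_j)^2}{h''(q_j)}\,x^\top B_jx\Big)\Big(\sum_jh''(q_j)v_j^2\,y^\top B_jy\Big).$$

By (2), the first factor is at most $x^\top(\sum_jq_jB_j)x\le1$. Maximizing over $x$ yields $\|\dot Hy\|^2\le-y^\top\ddot Hy$. In other words, $\dot H^2+\ddot H\preceq0$.

Now work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. The second derivative of $\operatorname{tr}e^H$ is

$$\operatorname{tr}(e^H\ddot H)+\sum_{i,l}\dot H_{il}^2\int_0^1e^{\eta\lambda_i+(1-\eta)\lambda_l}\,d\eta .$$

By convexity, each integral is at most $(e^{\lambda_i}+e^{\lambda_l})/2$. So the second derivative is at most $\operatorname{tr}\big(e^H(\ddot H+\dot H^2)\big)\le0$. ∎

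**Lemma 10.** *For every $t$, the chosen weights satisfy $\max_{q\in K_t}F_t(a_t,q)\le d+1$.*

*Proof.* Call this maximum $\Psi_t$, with $\Psi_0=d$. By Lemma 9, $F_t(a,q)$ is concave in $q\in K_t$. It is convex in $a$, because $h$ is convex and $x\mapsto\operatorname{tr}\exp(H_0+xB_t)$ is convex and nondecreasing. A continuous convex–concave function on a product of compact convex sets has equal min-max and max-min values (Sion, 1958). Therefore

$$\min_a\max_{q\in K_t}F_t(a,q)=\max_{q\in K_t}\min_aF_t(a,q)\le\max_{q\in K_t}F_t(q_t,q)\le\Psi_{t-1}.$$

In the last step, the choice $a=q_t$ cancels both terms of index $t$, and $(q_1,\dots,q_{t-1})\in K_{t-1}$. Hence $\Psi_t\le\Psi_{t-1}+1/(2t^2)$, and these errors sum to less than one. ∎

Appendix C derives Theorem 8 by evaluating Lemma 10 at the true inlier set.

### 3.3. The combined algorithm

*Proof of Theorem 1.* By (1) with $\epsilon=\delta$, the first tracker has dimension at most $(1+\delta)^2r/\delta$ and evicts at most $z'=(1+\delta)^2z$ points. Its final set $W$ satisfies

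$$\sum_{i\in W}R_iR_i^\top/\Delta^2\preceq I.$$

This is the hypothesis of Theorem 8 with $z'$ in place of $z$. So $|M|\le(1+\delta)bz'=\beta z$.

Our choice of $\delta$ gives $(1+\delta)^4\le\beta$. It follows that $b\ge1+\delta$, $\gamma\ge\delta/2$ and $\log b\ge\frac14\log\beta$. Also $\bar m\le2m$. Substituting into Theorem 8 gives

$$s_j(R_{M^c})^2\le\theta_j\qquad\text{for all }j.$$

Apply Theorem 4 to the second tracker, with no outliers and with signal $\mathrm{SVD}_r(R_{M^c})$. The remaining noise has norm at most $\sqrt{\theta_r}$, so $\rho=\sqrt3/4<1/2$. For $j\le r$ we have $\theta_j/\theta_r\le1+\log(r/j)$. Using $r!\ge(r/e)^r$,

$$\Lambda\le\sum_{j\le r}\frac{\theta_j}{\theta_r}\le r+\log\frac{r^r}{r!}\le2r.$$

The second tracker thus has dimension at most $8r$. It evicts nothing, because no point is heavy when $z=0$. Hence $\|R'_{M^c}\|^2\le16\theta_r$.

For an unmarked point, $A_i-R_i'=(A_i-R_i)+(R_i-R_i')$ lies in the sum of the two current subspaces. Therefore $A_i-\Phi Y_i=R_i'$, and this stays true as columns are appended to $\Phi$.

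For $\beta\ge2$ we have $\delta=1/6$. The total dimension is then at most $49r/6+8r\le17r$, and $\theta_r=O(\sigma^2\Gamma(r,\beta))$. For $\beta<2$, the same expressions are polynomial in $1/\delta$. The resource bounds are proved in Appendix D. ∎

## 4. Conclusion and Future Work

We have determined, up to constant factors, how the spectral error of online ORPCA depends on the numbers of marks and output dimensions when $r\ge kL$. Irrevocable embeddings are compatible with nearly optimal error, while irrevocable marks cost the factor $\Gamma(r,\beta)$ in squared error.

Three questions remain. First, our upper bound does not cover $r<kL$. Second, the lower bound uses adversarial noise and order, and the logarithm may be avoidable when the noise is independent across points. Third, our filter solves a convex program for each stored point, which is much slower than the $O(d^2)$ update of Zhu & Shen (2022). A first-order implementation would be valuable.

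## References

Awerbuch, B., Azar, Y., and Plotkin, S. Throughput-competitive on-line routing. In *FOCS*, 1993.

Azar, Y., Naor, J., and Rom, R. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.

Bhaskara, A. and Kumar, S. Low rank approximation in the presence of outliers. In *APPROX/RANDOM*, 2018.

Bhaskara, A., Lattanzi, S., Vassilvitskii, S., and Zadimoghaddam, M. Residual based sampling for online low rank approximation. In *FOCS*, 2019.

Boutsidis, C., Garber, D., Karnin, Z., and Liberty, E. Online principal components analysis. In *SODA*, 2015.

Braverman, V., Drineas, P., Musco, C., Musco, C., Upadhyay, J., Woodruff, D. P., and Zhou, S. Near optimal linear algebra in the online and sliding window models. In *FOCS*, 2020.

Cohen, M. B., Musco, C., and Pachocki, J. Online row sampling. *Theory of Computing*, 16(15), 2020.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

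Diakonikolas, I., Kane, D. M., Pensia, A., and Pittas, T. Nearly-linear time and streaming algorithms for outlier-robust PCA. In *ICML*, 2023.

Eghbali, R., Saunderson, J., and Fazel, M. Competitive online algorithms for resource allocation over the positive semidefinite cone. *Mathematical Programming*, 2018.

Feng, J., Xu, H., Mannor, S., and Yan, S. Online PCA for contaminated data. In *NIPS*, 2013.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Harvey, N. J. A. and Olver, N. Pipage rounding, pessimistic estimators and matrix concentration. In *SODA*, 2014.

Karnin, Z. and Liberty, E. Online PCA with spectral bounds. In *COLT*, 2015.

Klivans, A. R., Long, P. M., and Servedio, R. A. Learning halfspaces with malicious noise. In *ICALP*, 2009.

Parrott, S. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 1978.

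Rakhlin, A., Shamir, O., and Sridharan, K. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

Xu, H., Caramanis, C., and Mannor, S. Outlier-robust PCA: The high-dimensional case. *IEEE Transactions on Information Theory*, 2013.

Zhu, T. and Shen, J. Residual-based sampling for online outlier-robust PCA. In *ICML*, 2022.

## A. Omitted Proofs for Tightness

We prove Theorem 2. By scaling, take $\sigma=1$. Put

$$g=\lceil16\beta\rceil,\qquad J=\Big\lfloor\frac{\log_+(m/r)}{2\log g}\Big\rfloor .$$

Since $\log g\le6\log\beta$, it suffices to force squared error at least $\max\{1,J\}/8$.

If $J=0$, present $n_0=\lceil2\beta z\rceil$ copies of each of $e_1/\sqrt{n_0},\dots,e_{r+1}/\sqrt{n_0}$, all of them inliers. This matrix has norm one. After at most $\beta z$ marks, its $(r+1)$-st squared singular value is still at least $1/2$. Since $\Phi Y$ has rank at most $r$, the claim follows. From now on $J\ge1$, so $rg^{2J}\le m$.

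**The input.** Let $C_1=\{1,\dots,rg^J\}$. For $j=1,\dots,J$, let $C_{j+1}$ be a uniformly random subset of $C_j$ of size $|C_j|/g$. Let $i^*$ be uniform in $C_{J+1}$.

Let $P$ be the largest multiple of $|C_1|$ that is at most $zg/J$. Since $J|C_1|\le rg^{2J}\le z$, we have $P\ge zg/(2J)$.

The stream consists of $J$ levels of $P$ points each. Level $j$ contains, for each $i\in C_j$ in increasing order, a *block* $(j,i)$ of $n_j=P/|C_j|$ copies of $e_i/\sqrt{n_j}$. The inlier blocks of level $j$ are those indexed by

$$D_j=(C_j\setminus C_{j+1})\cup\{i^*\}.$$

There are at most $JP/g\le z$ outliers. The matrix $A_{\rm in}A_{\rm in}^\top$ is diagonal, with entry $J$ at $i^*$ and entries at most one elsewhere. So Assumption 2 holds with $k=1$, and $L=\log(1+J)\le\log(2+\log m)$.

Fix the algorithm's random bits. Modify it to output zero whenever a further mark would exceed the budget $\beta z$. This does not affect runs that respect the budget. Its decisions in level $j$ are determined by $C_1,\dots,C_j$.

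**Few signal points are marked.** Let $f_j$ be the marked fraction of block $(j,i^*)$. Given $C_1,\dots,C_j$, the index $i^*$ is uniform in $C_j$. So $\mathbb Ef_j$ equals the expected number of marks in level $j$ divided by $P$, and

$$\mathbb E\sum_jf_j\le\frac{\beta z}{P}\le\frac{2\beta J}{g}\le\frac J8 .$$

**The signal block rarely has large leverage.** Fix a level $j$. Let $G_i$ be the sum of $Y_tY_t^\top$ over the unmarked points of block $(j,i)$, and let $\bar G=\sum_{i\in D_j}G_i$. Call the level *bad* if $\operatorname{tr}(\bar G^+G_{i^*})>1/2$.

We have $\sum_{i\in D_j}\operatorname{tr}(\bar G^+G_i)\le r$ and $|D_j|\ge r(g-1)\ge16r$. Given $C_1,\dots,C_j$ and $D_j$, all these matrices are fixed, and by symmetry $i^*$ is uniform in $D_j$. Thus the level is bad with probability at most $1/8$. If it is not bad, then $G_{i^*}\preceq\bar G/2$, which means $G_{i^*}\preceq\bar G-G_{i^*}$.

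**The error.** Let $\phi^\top$ be row $i^*$ of any decoder $\Phi$. Consider the squared norm of row $i^*$ of the error matrix on the unmarked inliers. A level that is not bad contributes

$$\sum_t\big(n_j^{-1/2}-\phi^\top Y_t\big)^2+\phi^\top(\bar G-G_{i^*})\phi\ \ge\ \sum_t\Big[\big(n_j^{-1/2}-\phi^\top Y_t\big)^2+(\phi^\top Y_t)^2\Big]\ \ge\ \frac{1-f_j}2,$$

where $t$ ranges over the unmarked points of block $(j,i^*)$.

Let $X$ be $\sum_jf_j$ plus the number of bad levels. The squared spectral error is at least $(J-X)/2$, simultaneously for all $\Phi$. Since $\mathbb EX\le J/4$, Markov's inequality gives $X\le3J/4$ with probability at least $2/3$. On this event the squared error is at least $J/8$. Averaging over the random bits shows that some fixed input has the stated property. ∎

## B. Omitted Proofs for Subspace Tracking

*Proof of Lemma 5.* We use induction on arrivals. Evictions cannot increase $\|R_W\|$, and $V$ only grows. So the case $i\notin W$ is immediate.

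Suppose $i\in W$. By induction, $D\succeq0$ and $\Pi R_j=\Pi A_j$ for all earlier $j$. Put $E=\Pi D\Pi$ and $x=\Pi A_i$. The stopping condition of the loop gives

$$E-xx^\top=\Delta^2\Pi-\Pi A_WA_W^\top\Pi\succeq0.$$

Hence $x$ lies in the range of $E$, and $x^\top E^+x\le1$. Since $E^+=\Pi E^+\Pi$, we get $\Pi R_i=EE^+x=x$. Thus $A_i-R_i\in V$.

Next, $R_i=D^{1/2}y$ with $y=D^{1/2}E^+x$, and $\|y\|^2=x^\top E^+x\le1$. Therefore $R_iR_i^\top\preceq D$, which is the same as $\|R_W\|\le\Delta$. ∎

*Proof of Lemma 6.* Split $w=w^{\rm in}+w^{\rm li}+w^{\rm he}$ according to inliers, light outliers and heavy outliers, so that $\alpha=\|w^{\rm he}\|$. Then

$$su-\Pi Sw=\Pi Nw^{\rm in}+\Pi Aw^{\rm li}+\Pi Aw^{\rm he}.$$

The projected light outliers have total squared norm at most $\mu^2$. So the first two terms together have norm at most

$$\sigma\|w^{\rm in}\|+\mu\|w^{\rm li}\|\le\sqrt{\sigma^2+\mu^2}.$$

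The third has norm at most $s\alpha$, because $w^{\rm he}$ is supported on $W$.

Recall the ridge regression identity

$$u^\top(I+XX^\top)^{-1}u=\min_y\big\{\|u-Xy\|^2+\|y\|^2\big\}.$$

Apply it with $X=\Pi S/\mu$ and the test vector $y=\mu w/s$. Since $s>\Delta$,

$$1-u^\top Qu\le\Big(\alpha+\frac{\sqrt{\sigma^2+\mu^2}}{\Delta}\Big)^2+\frac{\mu^2}{\Delta^2}\le(\alpha+\rho)^2.$$

Consequently $1\le u^\top Qu+(\alpha+\rho)^2\le\big(\sqrt{u^\top Qu+\alpha^2}+\rho\big)^2$, which gives the claim. ∎

*Proof of Lemma 7.* Consider the potential

$$\Omega=\log\det(I+G)-\operatorname{tr}(QZ).$$

Initially $\Omega=\Lambda$. It is always nonnegative, because $Z\preceq I$ and $x/(1+x)\le\log(1+x)$ for $x\ge0$. Step 2(c) decreases it by exactly $\omega\,u^\top Qu$. It remains to show that adding a direction $v$ in Step 2(d) does not increase it.

Use primes for the new values, and write matrices in blocks with respect to $v^\perp\oplus\operatorname{span}(v)$. If $C$ is the $v^\perp$ block of $I+G$, then $I+G'=\operatorname{diag}(C,1)$. Cramer's rule gives

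$$\log\det(I+G')-\log\det(I+G)=\log\big(v^\top(I+G)^{-1}v\big)\le-v^\top Qv.$$

By the Schur complement formula, the $v^\perp$ block of $(I+G)^{-1}$ dominates $C^{-1}$. So $Q'\succeq Q$ as quadratic forms on $v^\perp$. The matrix $Z'=Z-vv^\top$ is positive semidefinite with range in $v^\perp$. Hence

$$\operatorname{tr}(Q'Z')\ge\operatorname{tr}(QZ')=\operatorname{tr}(QZ)-v^\top Qv.$$

The last two displays give $\Omega'\le\Omega$. ∎

## C. Omitted Proofs for Spectral Filtering

We prove Theorem 8. Call the deleted inputs in its hypothesis outliers. Let $z_0$ be the number of stored outliers, and let $q^*$ be the indicator vector of the stored inliers. This vector is feasible. Define

$$U=\sum_j(1-a_j),\qquad H=\sum_j\big(h(a_j)-h(q_j^*)\big)B_j.$$

Evaluating Lemma 10 at $q^*$ gives

$$\operatorname{tr}e^H+\tau(U-z_0)\le d+1.\tag{3}$$

We claim that

$$U\le z_0+\delta z,\qquad \lambda_i(H)\le\log(20b/\delta)+\log_+(\bar m/i)\quad\text{for all }i.\tag{4}$$

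*Case $\bar m=d$.* Here $\tau z=5bd/\delta$. So (3) gives $U\le z_0+2d/\tau\le z_0+\delta z$, and also $\operatorname{tr}e^H\le2d+\tau z\le2\tau z$.

*Case $\bar m=z<d$.* Here $\tau=5b/\delta$. The stored matrices have rank one, so their traces are at most one. Since $h$ is increasing and convex with $h'(1)\le2b$, we have $h(a_j)-h(q_j^*)\ge-2b(1-a_j)$. Thus $\operatorname{tr}H\ge-2bU$, and (3) gives

$$\operatorname{tr}(e^H-I-H)+(\tau-2b)U\le1+\tau z_0 .$$

Both terms on the left are nonnegative. It follows that $\operatorname{tr}(e^H-I-H)\le2\tau z$ and

$$U\le z_0+\frac{1+2bz_0}{\tau-2b}\le z_0+\frac{3bz}{3b/\delta}=z_0+\delta z.$$

For $x\ge2$ we have $e^x-1-x\ge e^x/2$. So in either case, $\lambda_i(H)\ge2$ implies $i\,e^{\lambda_i(H)}\le4\tau z=20b\bar m/\delta$. As $\log20>2$, this proves (4).

**Rejections.** Every input of norm greater than one is an outlier, so there are at most $z-z_0$ of them. Every rejected stored input contributes more than $1/b$ to $U$. The total number of rejections is therefore at most $z-z_0+bU\le(1+\delta)bz$.

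**Accepted inputs.** Among those accepted in Step 1, the inliers sum to at most $I$. So do the outliers, since each has norm at most $1/z$. For the stored inputs, $h(0)=0$ and $h(1)=\log b$ give

$$h(\gamma)\sum_{j:\,a_j\ge\gamma}B_j\ \preceq\ \sum_jh(a_j)B_j\ =\ H+(\log b)\sum_jq_j^*B_j\ \preceq\ H+(\log b)I.$$

Hence $\lambda_i(\Sigma)\le2+(\lambda_i(H)+\log b)/h(\gamma)$. Finally,

$$h(\gamma)=\sum_{l\ge1}\frac{\gamma^{3l}}{l}\ \ge\ \sum_{l\ge3}\frac{\gamma^l}{l}\ =\ \gamma^2\sum_{l\ge1}\frac{\gamma^l}{l+2}\ \ge\ \frac{\gamma^2}{3}\log b .$$

The first inequality groups the terms of the second series in threes. Combining this with (4) completes the proof. ∎

## D. Omitted Proofs for Resource Bounds and Unknown σ

**The tracker.** A light point stays light and is never evicted. It therefore suffices to store $A_WA_W^\top$, $R_WR_W^\top$, $Z$, $V$, and the triples $(A_j,R_j,c_j)$ of the heavy retained points. The required coordinates of $w$ are $w_j=u^\top A_j/s$.

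Between arrivals, $\|\Pi A_W\|_F^2\le d\Delta^2$, so at most $zd\Delta^2/\mu^2$ retained points are heavy. One arrival thus causes at most $zd\Delta^2/\mu^2+d+1$ rounds, each of polynomial cost.

**The filter.** Every stored inlier has trace greater than $1/z$, and the inliers have total trace at most $d$. So the number of stored matrices is $t\le(d+1)z$.

The set $K_t$ lies between $[0,1/t]^t$ and $[0,1]^t$, and an eigenvector computation gives a separation oracle for it. On its domain, $F_t$ and its gradient are bounded by $b^{t+1}\operatorname{poly}(d,t,\tau)$. The ellipsoid method (Grötschel et al., 1988) therefore solves the inner concave maximization, and then the outer one-dimensional convex minimization, to the required accuracy in time polynomial in $d$, $z$ and $\log(b/\delta)$.

**Unknown σ.** Consider the procedure of Section 2.4. The points completed within one run satisfy (1) with $\epsilon=\delta$, by the restart rule. The proof of Theorem 1 uses Assumption 2 only to obtain (1). Its conclusions therefore hold for each run, with that run's estimate in place of $\sigma$.

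Once the estimate is at least $\sigma$, Theorem 4 applies to the remaining columns of $S$ and $N$, still with $\Lambda\le r$. No further restart can occur. Hence there are at most $1+\lceil\log_2(\sigma/\sigma_0)\rceil$ runs, and the last estimate is at most $2\sigma$. Dimensions and marks add over the runs. The squared spectral norm of a concatenation is at most the sum of the squared norms of its blocks, and this geometric sum is $O(\sigma^2\Gamma(r,\beta))$ for $\beta\ge2$. ∎
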